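# Affine-Trees Cannot Be Flattened Without Loss: Linear Depth or Exponential Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Abstraction-based probabilistic planning represents sets of probability distributions by *affine-trees*, whose branches carry probability intervals. These trees deepen as a plan is projected, and the known rule for flattening them loses information. We show that every lossless rule must fail on a very simple input. For almost every choice of intervals in a chain of $n$ two-branch stars, any affine-tree of depth $D$ with $L$ leaves that represents exactly the same set satisfies $D+\log L=\Omega(n)$, whatever its branching factors and intervals. The bound is tight up to the constant factor. It also holds for a chain with $O(n^2)$ leaves whose endpoints have denominators $O(n\log n)$. Thus the classical balancing theorems for formulas have no analogue for affine-trees. We also show that quasi-polynomial size and logarithmic depth can always be achieved together if an inverse-polynomial loss is allowed, or if the denominators are bounded.

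## 1 INTRODUCTION

In decision-theoretic planning with abstract actions, the outcome of a plan is a set of probability distributions. Ha and Haddawy [1] represent such a set by an affine-tree, and project an action by growing the tree at its leaves. The depth of the tree therefore increases with the length of the plan.

One remedy is to flatten the tree. The Tree-Flattening Lemma of [1] replaces each path by one branch, labeled with the product of the intervals along it. The result contains the original set but may be strictly larger. This loss is a main reason given in [1, 2] for preferring multi-level trees to interval mass assignments. Another remedy is to list the vertices of the set. This gives depth two and loses nothing, but the list may be exponentially long.

It is natural to expect a good compromise. An affine-tree is a formula, and Boolean and arithmetic formulas can be rewritten with logarithmic depth and polynomial size [4, 5]. Can the Tree-Flattening Lemma be improved to a lossless rule of this kind?

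In this paper we show that it cannot. Our example is the outcome of an $n$-step plan in which each step succeeds with a probability known up to an interval. Its tree is a chain of depth $n$ with $n+1$ leaves. For an absolute constant $\gamma>0$ and almost all intervals, every equivalent tree has depth at least $\gamma n/2$ or at least $2^{\gamma n/2}$ leaves (Theorem 1). The equivalent tree may repeat states and use stars of any width, with any real endpoints. The result concerns exact representation, and the constant we obtain is very small.

Section 2 defines chains and the genericity condition on their intervals. Section 3 introduces a measure of how much of a chain is present at a node of another tree. Section 4 bounds the growth of this measure across one star and derives the lower bound, with versions for small denominators and for shared subtrees. Section 5 gives the upper bounds (Theorem 2). Section 6 discusses related work.

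**Terminology and Notation.** A *world* is a set of distributions on a finite state space $\Omega$. An *affine-tree* is a rooted tree with states at its leaves and a subinterval of $[0,1]$ on each branch. A leaf represents the point mass on its state. A node $v$ whose children $c$ have intervals $[l_c,u_c]$ forms a *star*, and represents

$$w_v=\Big\{\sum_c\lambda_cP_c \;:\; P_c\in w_c,\ \ l_c\le\lambda_c\le u_c,\ \ \sum_c\lambda_c=1\Big\}.$$

These worlds are convex [1]. We consider only trees with nonempty worlds. Closing all intervals replaces the world of a tree by its closure. The worlds we wish to represent are closed, so we assume closed intervals throughout. A leaf of the form $\mathbf{CH}(B)$, as in [1], can be expanded with one more level and at most $|\Omega|$ leaves.

Two trees are *equivalent* if their roots represent the same world. We write $L_v$ for the number of leaves of the subtree at $v$. Logarithms are to base 2.

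## 2 CHAINS AND GENERIC INTERVALS

### 2.1 BASIC DEFINITIONS

**Definition 1 (Chains)** *Let $\Omega=\{s_1,\dots,s_{n+1}\}$ and $Q_i=[p_i^0,p_i^1]$, where $0<p_i^0<p_i^1\le1$ for $i=1,\dots,n$. The chain with these intervals has internal nodes $1,\dots,n$. Node $i$ has a branch $[1-p_i^1,1-p_i^0]$ to the leaf $s_i$ and a branch $Q_i$ to node $i+1$. Node $n+1$ is the leaf $s_{n+1}$. The ratios of the chain are $r_i=p_i^1/p_i^0$.*

Put $G_i(P)=P(\{s_{i+1},\dots,s_{n+1}\})$, so that $G_0=1$. The world of the chain is

$$W=\{P:\ p_i^0\,G_{i-1}(P)\le G_i(P)\le p_i^1\,G_{i-1}(P)\ \text{ for } i=1,\dots,n\}.$$

For each $\sigma\in\{0,1\}^n$ it has a vertex $P_\sigma$, given by $G_i(P_\sigma)=\prod_{j\le i}p_j^{\sigma_j}$, and it is the convex hull of these vertices.

**Example 1.** Let $s_{n+1}$ mean that nothing has failed. In this state, the $i$th action of a plan changes nothing with a probability in $Q_i$, and otherwise moves to $s_i$. It leaves all other states unchanged. The projection of the plan from $s_{n+1}$ is $W$.

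Some condition on the intervals is necessary, as Section 5 will show. Ours says that affine maps with slopes $r_i$ cannot produce too many coincidences.

Given $\rho_1,\dots,\rho_k>1$ and $e_1,\dots,e_k\in\mathbb R$, put $g_i(y)=\rho_iy+e_i$. A string $\alpha\in\{0,1\}^k$ defines a walk with $y_0=0$, in which $y_i=y_{i-1}$ if $\alpha_i=0$ and $y_i=g_i(y_{i-1})$ if $\alpha_i=1$. Let $V_i$ be the set of possible values of $y_i$. Call step $i$ *rigid* if $|V_{i-1}\cap g_i(V_{i-1})|\ge2$.

**Definition 2 (Generic Ratios)** *The ratios $r_1,\dots,r_n$ are generic if, for every nonempty subsequence $\rho_1,\dots,\rho_k$ and every $e\in\mathbb R^k$, more than $k/4$ steps are not rigid.*

### 2.2 LEMMAS

The degree of a complex affine variety is the sum of the degrees of its irreducible components. We use two facts from Heintz [7]: the degree of an intersection is at most the product of the degrees, and the closure of a linear image of a variety has no larger degree than the variety.

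By the first fact, a variety in $\mathbb C^k$ of dimension at most $d$ and degree $\Delta$ contains at most $\Delta|S|^d$ points of a grid $S^k$. To see this, cut each positive-dimensional component by the $|S|$ grid hyperplanes of a coordinate that is not constant on it, and use induction on $d$.

**Lemma 1 (Genericity Lemma)** *Almost all ratios are generic. Ratios drawn independently and uniformly from any set of $M\ge2^{16n}$ numbers greater than 1 are generic with probability at least $2/3$.*

*Proof:* A violation of Definition 2 on a subsequence of length $k$ has the following certificate. It lists at least $3k/4$ steps. For each listed step $i$ it gives strings $\alpha,\alpha',\beta,\beta'\in\{0,1\}^{i-1}$ such that

$$g_i(y_{i-1}(\alpha))=y_{i-1}(\beta),\qquad g_i(y_{i-1}(\alpha'))=y_{i-1}(\beta'),\qquad y_{i-1}(\alpha)\ne y_{i-1}(\alpha').$$

There are at most $2^{4k^2}$ certificates. Fix one, and let $U\subseteq\mathbb C^{2k}$ be the set of $(\rho,e)$ satisfying it.

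At a listed step, the two equations determine $(\rho_i,e_i)$ from the earlier parameters. A point of $U$ is therefore determined by its at most $k/2$ coordinates at unlisted steps, so $\dim U\le k/2$. The closure of $U$ is a union of components of a variety defined by at most $2k$ equations of degree at most $k$.

The possible vectors $\rho$ thus lie in a variety of dimension at most $k/2$ and degree at most $k^{2k}$. Its real points have measure zero, which proves the first claim. For the second, the probability of any violation is at most

$$\sum_{k=1}^n n^k\,2^{4k^2}k^{2k}M^{-k/2}\le\sum_{k\ge1}\big(n^3\,2^{-4n}\big)^k\le\sum_{k\ge1}4^{-k}=\tfrac13.\qquad\square$$

Call a string $\alpha$ *proper* if its walk satisfies $g_i(y_{i-1})\ne y_{i-1}$ for all $i$.

**Lemma 2 (Collision Lemma)** *Let $\rho_1,\dots,\rho_k$ be a subsequence of generic ratios. For any $e\in\mathbb R^k$ and $z\in\mathbb R$, at most $2\cdot2^{39k/40}$ proper strings have $y_k=z$.*

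*Proof:* Suppose the set $A$ of such strings is nonempty, and let $\alpha$ be uniform on it. Write $H$ for entropy and put $h_i=H(\alpha_i\mid y_i)\le1$. Since $z$ and $\alpha_{i+1},\dots,\alpha_k$ determine $y_i$, the chain rule gives $\log|A|\le\sum_ih_i$.

Let $i<k$ be a step that is not rigid. We claim that $\min(h_i,h_{i+1})\le4/5$. The value $y_i$ determines $\alpha_i$, except when it equals the one possible element $y^*$ of $V_{i-1}\cap g_i(V_{i-1})$. So if $h_i>4/5$, then $y^*$ exists and $\Pr[y_i=y^*]>4/5$. When $y_i=y^*$, properness implies that $\alpha_{i+1}=0$ exactly if $y_{i+1}=y^*$. Hence $\alpha_{i+1}$ can be guessed from $y_{i+1}$ with error less than $1/5$. Fano's inequality gives $h_{i+1}<0.73$, which proves the claim.

It follows that at least $(k/4-1)/2$ of the $h_i$ are at most $4/5$. Therefore $\log|A|\le 39k/40+1/10$. $\square$

## 3 GAPS AND CELLS

We now fix a chain with generic ratios and an arbitrary tree equivalent to it. Our plan is to descend this tree while retaining many vertices of $W$ and many stages at which the two endpoints lead to different outcomes. The *gaps* defined below detect such stages.

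### 3.1 PROFILES AND GAPS

A *literal* is a pair $(i,a)$ with $1\le i\le n$ and $a\in\{0,1\}$, and $i$ is its *coordinate*. We identify a string $\sigma\in\{0,1\}^n$ with its set of literals $(i,\sigma_i)$. The literals name the utilities that define the facets of $W$:

$$f_{(i,0)}=p_i^0G_{i-1}-G_i,\qquad f_{(i,1)}=G_i-p_i^1G_{i-1}.$$

A *profile* is a real function $b$ on the literals. The profile of a node $v$ is $b_v(\varphi)=\max_{P\in w_v}f_\varphi(P)$. A string $\sigma$ is *tight at $v$* if a single $P\in w_v$ attains this maximum for all $\varphi\in\sigma$.

Any profile $b$ defines increasing affine maps

$$A_i^0(x)=p_i^0x-b(i,0),\qquad A_i^1(x)=p_i^1x+b(i,1).$$

**Definition 3 (Gaps)** *The trajectory of $\sigma$ under $b$ is $x_0=1$, $x_i=A_i^{\sigma_i}(x_{i-1})$. Its gap at coordinate $i$ is $X_i^b(\sigma)=A_i^1(x_{i-1})-A_i^0(x_{i-1})$. We write $X_i^v$ when $b=b_v$.*

Gaps have three basic properties.

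- **(G1)** The gap $X_i^b(\sigma)$ is affine in $b$ and strictly increasing in $x_{i-1}$. It depends only on the literals of $\sigma$ before $i$, on the values of $b$ at those literals, and on the two values of $b$ at coordinate $i$.
- **(G2)** If $\sigma$ is tight at $v$, all its gaps at $v$ are nonnegative. Indeed, the maximizing $P$ has $G_i(P)=x_i$ for all $i$, and the definition of $b_v$ gives $A_i^0(x_{i-1})\le G_i(P)\le A_i^1(x_{i-1})$.
- **(G3)** Suppose the strings of a set $C$ agree outside $J$, and $X_i^b$ vanishes on $C$ for all $i\in J$ with $i<j$. Then $x_{j-1}$ and $X_j^b$ are constant on $C$. Indeed, at each earlier coordinate either the bit is constant or both bits give the same result.

### 3.2 DENSE CELLS

Fix an integer $K\ge2$ with $\sum_{k\ge K}2^{1-k/80}\le1/16$. Then fix $0<\eta\le1/80$ so small that

$$1-(2^m-1)2^{-(1-\eta)m}\ge2^{-m-1}\qquad(1\le m\le K+2).$$

Both are absolute constants.

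**Definition 4 (Cells)** *A cell is a pair $(C,J)$, where $C$ is a nonempty set of strings that agree outside $J\subseteq\{1,\dots,n\}$. Its score is $\log|C|-(1-\eta)|J|$. It is dense if, for every $I\subseteq J$, each bit pattern on $I$ occurs in at most a fraction $2^{-(1-\eta)|I|}$ of $C$. It is live at $v$ if every $\sigma\in C$ is tight at $v$ and has $X_j^v(\sigma)\ne0$ for all $j\in J$.*

The score of a cell is at most $\eta|J|$. The choice of $\eta$ gives the following property.

- **(P)** In a dense cell, every pattern on $m\le K+2$ coordinates of $J$ occurs in at least a fraction $2^{-m-1}$ of $C$.

Let $\operatorname{sc}(v)$ be the maximum of 0 and the scores of all cells live at $v$. A live cell of maximum score is dense, since otherwise restricting it to an overrepresented pattern would increase its score. This way of obtaining density comes from [8].

**Example 2.** At a leaf with distribution $P$, both $A_i^0$ and $A_i^1$ send $G_{i-1}(P)$ to $G_i(P)$. All gaps vanish, so $\operatorname{sc}=0$. At the root, the profile is zero, each $\sigma$ is tight through $P_\sigma$, and all gaps are positive. The whole cube is live there, so $\operatorname{sc}=\eta n$.

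The next lemma is the only place where the lower bound uses genericity.

**Lemma 3 (Persistence Lemma)** *Let $(C,J)$ be dense, let the strings of $C'\subseteq C$ agree on $I\subseteq J$, and let $b$ be any profile. Let $j_1<j_2<\cdots$ be all elements of $J\setminus I$ from some point on, and suppose $x_{j_1-1}$ is constant on $C'$. Then at most $|C|/16$ strings of $C'$ have nonzero gaps at $j_1,\dots,j_K$ and a zero gap at a later $j_k$.*

*Proof:* Consider the reference string that has 0 at each $j_i$ and the common bits of $C'$ at the other coordinates from $j_1$ on. For $m\ge j_1-1$, let $R_m$ be the composition of its maps at coordinates $j_1,\dots,m$. Follow a string of $C'$ using the variable $y=R_m^{-1}(x_m)-x_{j_1-1}$.

This variable starts at 0. It changes only at a coordinate $j_i$ with bit 1, where it is transformed by a fixed affine map of slope $r_{j_i}$. The gap at $j_i$ is nonzero exactly if this map moves the current value of $y$.

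Suppose the first zero gap in the list is at $j_{k+1}$. The bits at $j_1,\dots,j_k$ then form a proper string, and the zero gap prescribes the final value of its walk. By the Collision Lemma and density, such strings make up at most a fraction

$$2\cdot2^{39k/40}\cdot 2^{-(1-\eta)k}\le2^{1-k/80}$$

of $C$. Summing over $k\ge K$ completes the proof. $\square$

We write $C_\varphi$ for the set of strings in $C$ that contain the literal $\varphi$.

**Lemma 4 (Revival Lemma)** *Let $(C,J)$ be dense with score $S$, and let $\varphi$ be a literal at coordinate $i$. Suppose every string of $C_\varphi$ is tight at a node $c$. If $X_j^c$ is nonzero somewhere on $C_\varphi$ for some $j\ne i$ among the first $g$ elements of $J$, then $\operatorname{sc}(c)\ge S-g-4$.*

*Proof:* Let $j_1$ be the least such $j$, and let $j_2<j_3<\cdots$ be the later elements of $J\setminus\{i\}$. By (G3) and (G2), $x_{j_1-1}$ is constant on $C_\varphi$ and $X_{j_1}^c$ is a positive constant there.

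Take $\sigma\in C_\varphi$ with $\sigma_{j_1}=1$. By (P), some $\sigma'\in C_\varphi$ has $\sigma'_{j_1}=0$ and agrees with $\sigma$ at those of $j_2,\dots,j_K$ that exist. The trajectory of $\sigma$ rises above that of $\sigma'$ at $j_1$ and stays above it through these coordinates. At each of $j_2,\dots,j_K$ we therefore have $X^c(\sigma)>X^c(\sigma')\ge0$.

By (P), there are at least $|C|/8$ such strings $\sigma$. By the Persistence Lemma, at least $|C|/16$ of them have nonzero gaps at every $j_k$. Restrict these strings to their most common pattern on the fewer than $g$ elements of $J$ before $j_1$. With the coordinate set $\{j_1,j_2,\dots\}$, they form a cell that is live at $c$ and has score at least $S-g-4$. $\square$

## 4 THE COST OF LOSSLESS FLATTENING

### 4.1 CROSSING ONE STAR

A star can average its children, choose among them, or do a mixture of both. The following lemma says that it can raise the score by more than a constant only if it pays for the increase in leaves.

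**Lemma 5 (Star Lemma)** *Every internal node $v$ has a child $c$ with*

$$\operatorname{sc}(v)\le\operatorname{sc}(c)+2\log(L_v/L_c)+K+13.$$

*Proof:* We may assume $S=\operatorname{sc}(v)>K+2$. Choose a dense cell $(C,J)$ that is live at $v$ and has score $S$. Then $|J|>K+2$. Let $F$ consist of the first $K+2$ elements of $J$.

We ignore children with $u_c=0$, and speak only of literals that occur in $C$. By (P), any two of these literals at different coordinates occur together in some string of $C$.

*Thresholds.* The number $b_v(\varphi)$ is the maximum of $\sum_c\lambda_cb_c(\varphi)$ over the feasible weights $\lambda$. By linear programming duality, there is a number $\theta(\varphi)$ such that every optimal $\lambda$ has

- $\lambda_c=u_c$ if $b_c(\varphi)>\theta(\varphi)$, in which case we say that $\varphi$ *raises* $c$;
- $\lambda_c=l_c$ if $b_c(\varphi)<\theta(\varphi)$, in which case we say that $\varphi$ *lowers* $c$.

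We regard $\theta$ as a profile. It need not be the profile of any node.

For $\sigma\in C$, write a distribution witnessing tightness as $\sum_c\lambda_c(\sigma)P_c$. The weights $\lambda(\sigma)$ are optimal for every literal of $\sigma$, and $\sigma$ is tight at every child of positive weight. Say that $\varphi$ *forces* $c$ if $l_c>0$ or $\varphi$ raises $c$. We obtain two facts.

**(a)** If $l_c<u_c$, a literal that raises $c$ and a literal that lowers $c$ have the same coordinate.

**(b)** If $\varphi$ forces $c$, then every string of $C_\varphi$ is tight at $c$.

If the Revival Lemma applies with $g=K+2$ to a child and a literal forcing it, we are done. So we may assume:

**(c)** If $\varphi$ forces $c$, then $X_j^c$ vanishes on $C_\varphi$ for every $j\in F$ other than the coordinate of $\varphi$.

This has the following consequence.

**(d)** If $c$ is forced by a literal whose coordinate is outside $F$, or by literals at two different coordinates, then $X_j^c$ vanishes on all of $C$ for every $j\in F$.

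To prove (d), take the elements $j$ of $F$ in increasing order. By (G3), $X_j^c$ is constant on $C$, and by (c) the constant is zero.

*Step 1: removing two coordinates.* Call $i\in F$ *exceptional* if some child $c$ is raised by a literal $\varphi$ at $i$ and has $b_c=\theta$ on the literals at all other coordinates. Let $i$ be exceptional and $j\in F$.

If $j<i$, then $X_j^\theta=X_j^c=0$ on $C_\varphi$. By (G1) and (P), $X_j^\theta$ then vanishes on all of $C$.

If $j>i$ and $\sigma\in C_\varphi$, the trajectories of $\sigma$ under $b_c$ and $\theta$ separate at $i$. After that they undergo the same injective maps. Hence $X_j^\theta(\sigma)\ne X_j^c(\sigma)=0$.

The middle one of three exceptional coordinates would be subject to both conclusions, so there are at most two. Choose two elements of $F$ that include all exceptional ones. Let $C_1$ consist of the strings of $C$ with bit 0 at both, and remove both from $J$ and $F$ to obtain $J_1$ and $F_1$. Then $|C_1|\ge|C|/8$ and $|F_1|=K$.

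*Step 2: default weights.* Put $\kappa_c=u_c$ if some literal of $C_1$ raises $c$, and $\kappa_c=l_c$ otherwise. Put $\kappa=1-\sum_c\kappa_c$. We claim that

$$\kappa_c>0\quad\Longrightarrow\quad X_j^c=0\ \text{ on } C_1 \text{ for all } j\in F_1.\tag{1}$$

If $l_c>0$, every literal forces $c$, and (d) applies. Otherwise $l_c=0<u_c$, and $c$ is raised by a literal $\varphi$ of $C_1$ at some coordinate $i$. There are three cases.

- If $i\notin F$, then (d) applies.
- If $i\in F\setminus F_1$, then $C_1\subseteq C_\varphi$, and (c) applies.
- If $i\in F_1$, then $i$ is not exceptional, so $b_c\ne\theta$ on a literal at another coordinate. By (a), that literal raises $c$, and (d) applies.

This proves (1).

*Step 3: the threshold profile has nonzero gaps.* Call $c$ *mixed* if $l_c<u_c$, some literal of $C_1$ raises $c$, and another literal of $C_1$ lowers it. By (a), these two literals share a coordinate $i\in J_1$, and $b_c=\theta$ at all other coordinates. No element of $F_1$ is exceptional, so $i$ comes after all elements of $F$.

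For a child that is not mixed and a string $\sigma\in C_1$, the definitions give

$$\lambda_c(\sigma)\ne\kappa_c\quad\Longrightarrow\quad b_c=\theta\ \text{ on all literals of }\sigma.\tag{2}$$

Let $\varphi$ be a literal of a string $\sigma\in C_1$, with coordinate at most $\max F$. Mixed children have $b_c(\varphi)=\theta(\varphi)$, and (2) covers the other children. Therefore

$$b_v(\varphi)=\theta(\varphi)+\sum_c\lambda_c(\sigma)\big(b_c(\varphi)-\theta(\varphi)\big)=\kappa\,\theta(\varphi)+\sum_c\kappa_c\,b_c(\varphi).$$

The coefficients on the right sum to 1. By (G1) and (1), it follows that $X_j^v=\kappa X_j^\theta$ on $C_1$ for all $j\in F_1$. Since $(C,J)$ is live at $v$,

$$\kappa\ne0,\qquad X_j^\theta(\sigma)\ne0\quad\text{for all }\sigma\in C_1,\ j\in F_1.\tag{3}$$

A mixed child would have $\kappa_c>0$ and the same gaps as $\theta$ on $F_1$, contrary to (1) and (3). So no child is mixed.

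*Step 4: choosing the child.* Apply the Persistence Lemma to $\theta$ and $C_1$, starting at the first element of $J_1$. By (3), at least $|C|/8-|C|/16=|C|/16$ strings of $C_1$ have $X_j^\theta\ne0$ for every $j\in J_1$.

For each such string we have $\sum_c(\lambda_c(\sigma)-\kappa_c)=\kappa$. Assign the string to a child for which $\lambda_c(\sigma)-\kappa_c$ is nonzero and has the sign of $\kappa$. Since $\sum_cL_c\le L_v$, some child $c$ receives a set $C_2$ with

$$|C_2|\ge2^{-\delta}|C|,\qquad \delta=4+\log(L_v/L_c).$$

Let $J_2\subseteq J_1$ be the set of coordinates on which $C_2$ is not constant. By (2), $b_c=\theta$ on all literals of $C_2$, including both literals at each coordinate of $J_2$. Thus

$$X_j^c(\sigma)=X_j^\theta(\sigma)\ne0\quad\text{for all }\sigma\in C_2,\ j\in J_2.\tag{4}$$

Suppose $\kappa>0$. Then $\lambda_c(\sigma)>0$ on $C_2$, so these strings are tight at $c$. The cell $(C_2,J_2)$ is live at $c$, and $\operatorname{sc}(c)\ge S-\delta$, which suffices.

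Suppose instead that $\kappa<0$. Then $l_c\le\lambda_c(\sigma)<\kappa_c$ on $C_2$, so $\kappa_c=u_c>l_c$. Thus some literal of $C_1$ raises $c$. As $c$ is not mixed, no literal of $C_1$ lowers it.

Take $\sigma\in C_2$ and $j\in F_1$. By (1) and (3), $X_j^c(\sigma)\ne X_j^\theta(\sigma)$, although $b_c=\theta$ on $\sigma$. By (G1), the two profiles differ at the literal $(j,1-\sigma_j)$. This literal occurs in $C_1$, so it raises $c$. Hence $c$ is forced by literals at $K\ge2$ different coordinates.

Density gives $|J\setminus J_2|\le\delta/(1-\eta)\le2\delta$. If $J_2$ is empty, then $S\le|J|\le2\delta$, and we are done. Otherwise, let $j$ be the least element of $J$ for which $X_j^c$ does not vanish identically on $C$. By (4), $j$ exists and is among the first $\lfloor2\delta\rfloor+1$ elements of $J$. By (G3), $X_j^c$ is a nonzero constant on $C$. Apply the Revival Lemma to a literal that forces $c$ and has a coordinate other than $j$. It gives

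$$\operatorname{sc}(c)\ge S-2\delta-5=S-2\log(L_v/L_c)-13.\qquad\square$$

### 4.2 THE LOWER BOUND

**Theorem 1 (The Lossless Flattening Theorem)** *There is an absolute constant $\gamma>0$ with the following property. If an affine-tree of depth $D$ with $L$ leaves is equivalent to a chain of length $n$ with generic ratios, then*

$$D+\log L\ge\gamma n.$$

*In particular, this holds for almost every choice of the intervals of the chain.*

*Proof:* Start at the root and repeatedly move to the child given by the Star Lemma. We reach a leaf in at most $D$ steps, and the logarithmic terms telescope. By Example 2,

$$\eta n\le(K+13)D+2\log L.$$

Take $\gamma=\eta/(K+13)$. The last assertion follows from the Genericity Lemma. $\square$

The order of the bound is attained at both extremes. The chain itself has depth $n$ and $n+1$ leaves. Listing the vertices $P_\sigma$ under $[0,1]$ branches gives depth two and $(n+1)2^n$ leaves.

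The hard examples do not need irrational or very precise numbers.

**Corollary 1 (Small Denominators)** *For every $n$ there is an affine-tree with $O(n^2)$ leaves, whose continuing branches have the form $[1/\pi,1]$ and whose other branches have the form $[0,1-1/\pi]$ for primes $\pi=O(n\log n)$, such that every equivalent tree satisfies $D+\log L\ge\gamma n$.*

*Proof:* The nonempty subsets of the first $16n+1$ primes have at least $2^{16n}$ distinct products. By the Genericity Lemma, we can choose generic ratios $r_i$ among these products. Take $Q_i=[1/r_i,1]$.

Replace node $i$ of the chain by consecutive nodes, one for each prime $\pi$ dividing $r_i$. Each has a branch $[0,1-1/\pi]$ to a leaf $s_i$ and a continuing branch $[1/\pi,1]$. The continuing intervals multiply to $Q_i$, so the world is unchanged. There are at most $n(16n+1)+1$ leaves. $\square$

An implementation may store a repeated subtree only once. The representation is then an acyclic graph, and we measure its size by its number of branches.

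**Corollary 2 (Shared Subtrees)** *Let $D\ge2$. A graph of depth at most $D$ that represents a chain of length $n$ with generic ratios needs at least $2^{\gamma n/D-1}$ branches, and $O(n\,2^{\lceil n/\lfloor D/2\rfloor\rceil})$ branches suffice. So the least depth that allows polynomial size is $\Theta(n/\log n)$.*

*Proof:* A graph with $E$ branches unfolds into a tree with at most $E^D$ leaves. Theorem 1 gives $D+D\log E\ge\gamma n$.

For the upper bound, divide the chain into blocks of at most $\lceil n/\lfloor D/2\rfloor\rceil$ nodes. Represent each block by two levels. The first uses $[0,1]$ branches to choose an endpoint of every interval in the block. The second uses the resulting point probabilities to lead to the leaves of the block and to a shared copy of the next block. $\square$

## 5 FLATTENING WITH LOSS OR BOUNDED DENOMINATORS

We now show that Theorem 1 needs both exactness and a condition on the intervals. The construction is the familiar enumeration of intermediate values, as in Savitch's theorem [9].

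**Theorem 2 (The Quasi-Polynomial Flattening Theorem)** *Let an affine-tree with closed intervals and $L\ge2$ leaves represent $w$.*

1. *For $0<\varepsilon\le1/2$, some tree of depth $O(\log L)$ with $(L/\varepsilon)^{O(\log L)}$ leaves represents a world that contains $w$ and lies within $\ell_1$ distance $\varepsilon$ of $w$.*
2. *If the endpoints in each star have a common denominator at most $Z$, some equivalent tree has depth $O(\log L)$ and $2^{O(Z\log^2L)}$ leaves.*

*Proof:* Contract nodes with one child, leaving fewer than $2L$ branches, and order the children of each node. A *flow* gives each node $v$ a mass $m_v\ge0$, such that the root has mass 1 and each internal mass is the sum of the masses of its children. The leaf masses induce a distribution. The world $w$ consists of the distributions induced by flows with $l_cm_v\le m_c\le u_cm_v$ on every branch.

Let $R$ be a finite set of numbers, and prescribe a condition on $(m_v,m_c)$ for each branch. Call a flow *admissible* if it meets these conditions and if every node mass, and every sum of the masses of consecutive siblings, belongs to $R$. We claim that the convex hull of the admissible distributions, if nonempty, has a tree of depth $O(\log L)$ with $(2|R|^2)^{O(\log L)}$ leaves.

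Replace each star by a path of binary nodes. Label each edge with two numbers: the mass passing through it, and the mass of the original node whose star contains it. Admissibility then becomes a set of conditions, each involving only the edges at one node.

Consider a connected piece of this binary tree, with fixed labels on its boundary edges. These labels determine the total mass on the leaves in the piece. If that mass is positive, we represent the convex hull of the possible normalized distributions on those leaves recursively. A piece with one node is a leaf. A larger piece has an edge that leaves at most $3/4$ of its nodes on each side. Use $[0,1]$ branches to choose among the at most $|R|^2$ labels of this edge that extend to the whole piece. Given the label, the two sides are independent and have known masses. Join their trees with point probabilities, omitting a side of mass zero. The recursion has $O(\log L)$ rounds, which proves the claim.

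For part 1, let $M=\lceil8L/\varepsilon\rceil$ and $R=\{0,1/M,\dots,1\}$, and impose

$$l_cm_v-2/M\le m_c\le u_cm_v+2/M.$$

Given a flow for a member of $w$, list the leaves in order and round each cumulative mass $t$ to $\lfloor Mt+\xi\rfloor/M$, using a single uniform $\xi\in[0,1)$. Every node mass keeps its expectation and changes by less than $1/M$. The rounded flows are admissible, so the hull contains $w$.

Conversely, take an admissible flow and a node $v$ with $k$ children. Moving each $m_c$ into $[l_cm_v,u_cm_v]$ changes the vector of child masses by at most $2k/M$ in $\ell_1$. Restoring the sum $m_v$ within these intervals is possible because $\sum_c l_c\le1\le\sum_c u_c$, and costs at most another $2k/M$. By induction from the leaves, the measure below $v$ is within $4/M$ times the number of branches below $v$ of the set $m_vw_v$. At the root this is at most $\varepsilon$. Since $w$ is convex, the same bound holds for the hull.

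For part 2, impose the exact inequalities. By multilinearity, $w$ is the convex hull of the distributions obtained by choosing a vertex of the feasible weight set at every star. At such a vertex all weights but at most one are endpoints, so all weights have the common denominator of the star. Every mass or sum that occurs is thus zero or a product of at most $L$ fractions with numerator and denominator in $\{1,\dots,Z\}$. Such a product is determined by $Z$ integer exponents between $-L$ and $L$. We may therefore take $|R|\le(2L+1)^Z+1$. $\square$

For utilities in $[0,1]$, part 1 widens the expected utility interval by at most $\varepsilon$ at each end. In part 2, Corollary 1 shows that the linear dependence of the exponent on $Z$ is necessary up to logarithmic factors.

## 6 RELATED WORK AND FUTURE RESEARCH

The closest earlier work is that of Ha and Haddawy [1] and Doan and Haddawy [2], who observe that their particular flattening procedure loses information. Ha, Doan, Vu and Haddawy [3] develop the geometry of the underlying operator. We know of no earlier lower bound on the size of lossless flattenings. Geometrically, $W$ is a deformed cube of the kind introduced by Klee and Minty [10].

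Ganardi, Jeż and Lohrey [6] extend the balancing results of Spira [4] and Brent [5] to algebras in which the dependence of a formula on one subformula has a bounded description, such as $ax+b$. They obtain circuits of linear size and logarithmic depth. Corollary 2 shows that this conclusion fails for interval stars, even if the new stars may have unbounded width.

Shamir and Snir [11] prove depth lower bounds for monotone algebraic computations. Valerdi [12] and Bakaev, Brunck, Hertrich, Reichman and Yehudayoff [13] prove depth lower bounds for constructing polytopes by Minkowski sums and convex hulls. Our descent through the tree follows their general idea of passing to a summand that retains the complexity of the polytope. Their bounds hold at any size, but rely on hulls of two arguments. An affine-star can take the hull of arbitrarily many worlds, so depth two is always possible and only a tradeoff with size can hold. Tradeoffs for networks with sharing, similar in form to Corollary 2, are known from counting linear pieces [14]. Unfolding a network multiplies its size, and so those results do not provide a small *tree* that is hard to flatten.

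Three questions remain. First, our constant $\gamma$ is tiny, and we do not know whether saving any fixed fraction of the depth of a generic chain already costs exponential size. Second, the lower bound in Corollary 1 is the square root of the number of leaves, and a linear bound may hold there too. Third, we do not know whether the quasi-polynomial size in Theorem 2 is necessary, either for inverse-polynomial loss or for a chain whose intervals are all equal.
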